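# A Globally Convex Negative-Norm Loss for Fine-Tuning Navier–Stokes Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A predicted flow can be refined by minimizing the $H^{-1}$ norm of its Navier–Stokes residual over a linear last layer. This step has been described as convex. We show that the loss can have $2^m$ local minima on an $m$-dimensional trial space containing the exact solution, and we construct a replacement that is globally convex. The replacement is the same residual norm with a causal time weight, determined by one scalar ordinary differential equation whose coefficients are Fourier sums. It needs no bound on the solution and no good initial guess. It is convex in two and three dimensions, for every Reynolds number and time horizon.

In two dimensions, for arbitrary finite-energy data, gradient descent on any affine trial space converges to a quasi-optimal approximation, at a linear rate independent of that space. In three dimensions, the minimizer at spatial degree $n$ lies within $O(1/n)$ of every Leray–Hopf solution, in a weighted norm whose weight the method computes. The same weight gives certified lower bounds for the lifespan of the strong solution, and these bounds converge to the lifespan within the time window.

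## 1 Introduction

**Fine-tuning with a negative-norm residual.** Cao, Brarda, Li and Xi (2025) refine the output of a spatiotemporal Fourier neural operator for the Navier–Stokes equations (NSE). They freeze every layer except a linear last one and minimize the $L^2_tH^{-1}_x$ norm of the residual. This loss needs no reference solution, and Parseval's identity evaluates it. They also present the optimization as convex. Their analysis, however, is local: both convexity and reliability are argued for predictions already close to a regular solution.

**The obstruction.** The residual is quadratic in the velocity, so the loss is quartic in the last layer. On the whole function space it still has useful descent properties (Lemoine and Münch, 2021). A network explores only a subspace, and there these properties fail. Proposition 2.1 gives exponentially many spurious minima, for every fixed time weight and every Sobolev norm. We therefore ask whether a loss can be globally convex, measure the error, and remain explicitly computable without information about the unknown solution.

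**A loss defined by a scalar equation.** Testing the residual against $v-\varphi$, with the Gronwall weight of a test field $\varphi$, gives a convex function of the trajectory $v$. This idea comes from the theory of dissipative solutions and from dual formulations of the Euler equations (Lions, 1996; Brenier, 2018; Lasarzik, 2022). The useful test field is the unknown solution, so one has to maximize over all test fields, each with its own weight. We show that, after a quadratic regularization, dynamic programming performs this maximization exactly. The result is a reweighted negative-norm loss. Appendix A compares it with earlier work.

**Main contributions.**

- **A globally convex loss.** It lies between the Gronwall-weighted error and the usual residual loss. One version has constants independent of the viscosity and covers the Euler equations (Theorem 3.1).
- **Global convergence in two dimensions.** The loss is smooth and strongly convex on bounded sets of the natural Bochner space. Fine-tuning converges from any initial guess, and every stationary point of a network with a linear output layer is quasi-optimal (Theorem 3.2).
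- **Unconditional estimates in three dimensions.** The minimizer has a computable error bound against every Leray–Hopf solution, whether or not singularities form. Its weight detects the first singular time (Theorem 3.3).

## 2 Residual Minimization for Navier–Stokes Equations

### 2.1 The fine-tuning problem

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$. We write $H^s$ for the real, mean-zero, divergence-free fields with finite norm
$$|\xi|_s^2=\sum_{k\ne0}|k|^{2s}|\hat\xi_k|^2,$$
normalized so that $\|\xi\|:=|\xi|_0$ is the $L^2$ norm. Let $\mathbb P$ be the Leray projection and $B(v)=\mathbb P(v\cdot\nabla v)$. Given $u_0\in H^0$ and a force $f$, the NSE on $[0,T]$ read
$$R(u):=\partial_tu-\nu\Delta u+B(u)-f=0,\qquad u(0)=u_0. \tag{2.1}$$

A *Leray–Hopf solution* is a distributional solution that is weakly continuous in $H^0$, has $\sqrt\nu\,u\in L^2(0,T;H^1)$, and satisfies
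$$\tfrac12\|u(t)\|^2+\nu\int_0^t|u|_1^2\le\tfrac12\|u_0\|^2+\int_0^t\langle f,u\rangle\qquad\text{for all }t. \tag{2.2}$$

Trial trajectories belong to a space $\mathcal X$, in one of two settings.

- **Smooth setting.** $f\in L^2(0,T;H^m)$ for all $m$, and $\mathcal X=\bigcap_mH^1(0,T;H^m)$. Nothing is assumed about the regularity of $u$.
- **Energy setting.** $d=2$, $\nu>0$, $f\in L^2(0,T;H^{-1})$, and $\mathcal X$ is the Hilbert space with norm
$$\|v\|_{\mathcal X}^2=\|v(0)\|^2+\int_0^T\big(|v|_1^2+|\partial_tv|_{-1}^2\big)\,dt.$$

For a positive Fourier multiplier $Y$, put $\|\xi\|_Y^2=\langle Y\xi,\xi\rangle$. Let $A$ have symbol $a_k=\alpha+\nu|k|^2$, where $\alpha\ge0$ and $\alpha+\nu>0$. The negative-norm loss is
$$J(v)=\|v(0)-u_0\|^2+\frac12\int_0^T\|R(v)\|_{A^{-1}}^2\,dt. \tag{2.3}$$
Up to normalization, this is the continuous-time loss of Cao et al. (2025), with a penalty for the initial condition. Fine-tuning a linear last layer means minimizing over an affine subspace of $\mathcal X$.

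### 2.2 Failure of convexity

**Proposition 2.1 (Spurious minima).** *Let $u_0=0$, $f=0$ and $\nu\ge0$. Let $\rho\in C([0,T])$ be positive, and let $Y$ have a positive symbol of polynomial growth. For every $m$ there is an $m$-dimensional linear space of smooth trajectories, all vanishing at $t=0$, on which*
$$v\mapsto\int_0^T\rho\,\|R(v)\|_Y^2\,dt$$
*has at least $2^m$ strict local minimizers. Only one of them is the solution $u=0$.*

The proof also shows that $J$ is not convex on space-time trigonometric polynomials of sufficiently high degree.

## 3 Convex Spectral Fine-Tuning

### 3.1 A posteriori error estimation using a convex loss

Put $b(\xi,\varphi)=\int_{\mathbb T^d}(\xi\cdot\nabla\varphi)\cdot\xi\,dx$. We need a multiplier $Z$, with symbol $z_k$, such that
$$|b(\xi,\varphi)|\le\tfrac14\|\xi\|_A^2+\tfrac12\|\varphi\|_Z^2\|\xi\|^2. \tag{3.1}$$
We use either of the following choices. The numbers $c_d$ and $c_{d,s}$ are the Sobolev constants of Lemma B.1.

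- **(V) Viscous:** $\nu>0$, $\alpha=0$, and $z_k=2c_d^2\nu^{-1}|k|^d$.
- **(R) Reynolds-robust:** $\nu\ge0$, $\alpha>0$, and $z_k=2c_{d,s}^2\alpha^{-1}|k|^{2s}$ for a fixed $s>d/2+1$.

The energy setting always uses (V).

For $v\in\mathcal X$, set $\zeta=v-A^{-1}R(v)$. Let $y\ge0$ solve the scalar terminal-value problem
$$-y'=\frac12\|R(v)\|_{A^{-1}}^2-g\,y,\qquad g=2\alpha+\sum_{k\neq0}\frac{a_kz_k}{a_k+2z_ky}\,|\hat\zeta_k|^2,\qquad y(T)=0. \tag{3.2}$$
The new loss is
$$\mathcal E(v):=\|v(0)-u_0\|^2+y(0)=\|v(0)-u_0\|^2+\frac12\int_0^Te^{-\int_0^tg}\,\|R(v)\|_{A^{-1}}^2\,dt. \tag{3.3}$$

A *test field* is any $\varphi$ with $\int_0^T\|\varphi\|_Z^2<\infty$. It has a weight and an associated functional:
$$w_\varphi(t)=\exp\Big(-\int_0^t\big(2\alpha+\|\varphi\|_Z^2\big)\Big),$$
$$Q_\varphi(v)=\|v(0)-u_0\|^2+\int_0^Tw_\varphi\Big[\langle R(v),v-\varphi\rangle-\tfrac12\|v-\varphi\|_A^2\Big]dt. \tag{3.4}$$
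We will show that each $Q_\varphi$ is a convex quadratic function of $v$, and that $\mathcal E=\max_\varphi Q_\varphi$. The maximum is attained at
$$\varphi[v]:=(A+2yZ)^{-1}A\zeta. \tag{3.5}$$

**Theorem 3.1 (Global convexity and reliability).** *In either setting, for all data and all $T>0$:*

*(a) $\mathcal E$ is strictly convex on $\mathcal X$. It is Gâteaux differentiable, and $D\mathcal E(v)=DQ_\varphi(v)$ with $\varphi=\varphi[v]$ held fixed.*

*(b) $0\le\mathcal E\le J$, and $\mathcal E(v)=0$ if and only if $v$ solves (2.1).*

*(c) Let $u$ be a Leray–Hopf solution with $\int_0^t\|u\|_Z^2<\infty$. Then every $v\in\mathcal X$ satisfies*
$$\frac12w_u(t)\|(v-u)(t)\|^2+\frac14\int_0^tw_u\|v-u\|_A^2\le\mathcal E(v). \tag{3.6}$$

Part (a) gives the following procedure.

**Algorithm 1 (Convex fine-tuning).** Freeze the hidden layers, so that $v$ is affine in the remaining parameters. Then repeat:

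1. Compute the Fourier coefficients of $R(v)$, without aliasing.
2. Integrate the scalar equation (3.2) backward in time.
3. Form $\varphi=\varphi[v]$ and $w_\varphi$.
4. Take one gradient step on $Q_\varphi$, with $\varphi$ and $w_\varphi$ held fixed.

### 3.2 Global convergence of fine-tuning in two dimensions

**Theorem 3.2 (Quasi-optimality and a mesh-independent rate).** *In the energy setting, let $u$ be the solution and let $M>0$. There are positive constants $\mu,L,C,\tau_0$, depending only on $M$, $\nu$, $\|u_0\|$ and $\|f\|_{L^2H^{-1}}$, with the following properties.*

*(a) If $\|v\|_{\mathcal X}\le M$ and $\|v+\xi\|_{\mathcal X}\le M$, then*
$$\frac\mu2\|\xi\|_{\mathcal X}^2\le\mathcal E(v+\xi)-\mathcal E(v)-D\mathcal E(v)\xi\le\frac L2\|\xi\|_{\mathcal X}^2, \tag{3.7}$$
$$\frac\mu2\|v-u\|_{\mathcal X}^2\le\mathcal E(v)\le\frac L2\|v-u\|_{\mathcal X}^2. \tag{3.8}$$

*(b) Let $\mathcal S\subset\mathcal X$ be any closed affine subspace containing a point $v^0$ with $\|v^0\|_{\mathcal X}\le M$. Then $\mathcal E$ has a unique minimizer $v_{\mathcal S}$ on $\mathcal S$, and*
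$$\|v_{\mathcal S}-u\|_{\mathcal X}\le C\inf_{v\in\mathcal S}\|v-u\|_{\mathcal X}.$$
*Gradient descent on $\mathcal S$ in the metric of $\mathcal X$, started at $v^0$ with step $0<\tau\le\tau_0$, satisfies*
$$\|v^j-v_{\mathcal S}\|_{\mathcal X}^2\le C(1-\tau\mu)^j.$$

*(c) Let $\theta\mapsto v_\theta$ be differentiable from $\mathbb R^p$ to $\mathcal X$, and let $\mathcal T_\theta$ be the span of its partial derivatives. Suppose $v_\theta\in\mathcal T_\theta$, as holds for a linear output layer. If $\theta$ is a stationary point of $\mathcal E(v_\theta)$, then*
$$\|v_\theta-u\|_{\mathcal X}\le C\inf_{v\in\mathcal T_\theta}\|v-u\|_{\mathcal X},$$
*where $C$ depends only on $\nu$, $\|u_0\|$ and $\|f\|_{L^2H^{-1}}$.*

### 3.3 Fine-tuning without a regularity assumption

Work in the smooth setting with $u_0\in H^1$. For $n\geq1$, let $\mathcal S_n\subset\mathcal X$ consist of the trajectories with $\hat v_k=0$ for $|k|_\infty>n$. Define the size of the data by
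$$\Lambda=|u_0|_1^2+\int_0^T\sum_{k\ne0}\frac{|k|^2}{a_k}|\hat f_k|^2\,dt.$$

**Theorem 3.3 (Unconditional error bound and detection of blow-up).** *The loss $\mathcal E$ has a unique minimizer $v_n$ on $\mathcal S_n$. Let $w_n:=w_{\varphi[v_n]}$ be its weight. There are absolute constants $C_0,C_1$ such that the following hold.*

*(a) Every Leray–Hopf solution $u$ satisfies*
$$\mathcal E(v_n)+\frac14w_n(T)\|(u-v_n)(T)\|^2+\frac18\int_0^Tw_n\|u-v_n\|_A^2\le\frac{C_0\Lambda}{n^2}. \tag{3.9}$$

*For (b) and (c), take $d=3$ and (V). Extend $f$ by zero after $T$, and let $T_*\in(0,\infty]$ be the lifespan of the strong solution $u$.*

*(b) If, for some $n$ and some $t\le T$,*
$$w_n(t)\ge\frac{C_1\Lambda}{\nu^2n}, \tag{3.10}$$
*then $T_*>t$.*

*(c) Uniformly on $[0,T]$,*
$$w_n(t)\longrightarrow\begin{cases}\exp\Big(-2c_3^2\nu^{-1}\displaystyle\int_0^t|u|_{3/2}^2\Big),&t<T_*,\\[4pt]0,&t\ge T_*.\end{cases}$$
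*In particular, the last time in $[0,T]$ at which (3.10) holds converges from below to $\min(T,T_*)$.*

**Interpreting the results.** By Theorem 3.1, the error of an $\mathcal E$-minimizer on any trial space is controlled by the infimum of $J$ on that space. A convex problem thus delivers the bound that the energy method gives for a global minimizer of the nonconvex loss. With (R), the weight in this bound involves the viscosity only through the norm of $u$.

Theorem 3.3 rests on the fact that a positively filtered Leray–Hopf solution has loss $O(n^{-2})$, however large its subgrid stress is. If $f=0$, the constant depends only on $|u_0|_1$. The loss $J$ is more restrictive. If $\nu>0$ and $J$ tends to zero along these filtered fields, passing to the limit in their energy balance forces equality in (2.2).

## 4 Conclusion and Limitations

Negative-norm fine-tuning for the NSE becomes globally convex when its time weight is chosen by (3.2). The loss is explicit, and its definition uses nothing about the unknown solution.

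The error constants still contain a Gronwall factor, so they can be very large at high Reynolds number or over long horizons. The mesh-independent rate is proved only in two dimensions, with gradients taken in the metric of $\mathcal X$. Theorem 3.3 does not decide whether blow-up occurs, and it does not claim that $v_n$ approaches a weak solution after $T_*$. We treat time integration as exact and report no numerical experiments.

## Appendix A. Detailed Literature Review

**Least squares and time weights.** Negative-norm least squares for the NSE goes back to Bristeau et al. (1979). Lemoine and Münch (2021) prove convergence results for the space-time functional on the full function space. Esteve-Yagüe, Tsai and Osher (2026) study when stationarity in a parametrized family implies a zero residual. Carleman convexification (Klibanov and Li, 2021) makes a least-squares functional convex on a prescribed ball, using a weight chosen for that ball. Wang, Sankaran and Perdikaris (2024) use residual-dependent causal weights in training. The weight in (3.3) gives convexity on the entire space.

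**Hidden convexity.** This is the closest earlier work. Relative energy inequalities with test-dependent Gronwall weights define the dissipative solutions of Lions (1996). Their convexity in the unknown is used by Lasarzik (2022) and Eiter and Lasarzik (2024), including in min–max constructions. Brenier (2018) and Vorotnikov (2022, 2025) obtain concave problems in dual variables, and the last of these papers uses time weights to reach long intervals. Lemma B.2 is an instance of this known mechanism. The quadratic regularization in (3.4) follows the gap functions of Fukushima (1992).

What is new here, to our knowledge, is the exact elimination of all test fields by (3.2), the resulting explicit loss in the velocity alone, and Theorems 3.2 and 3.3.

**A posteriori regularity and filtering.** Chernyshenko et al. (2007) showed that regularity can be verified from a sufficiently accurate approximation. Brunk, Giesselmann and Tscherpel (2025) give a recent residual-based criterion. Our test (3.10) uses only the weight of a convex minimizer and the size of the data. The subscale energy balance in Lemma B.4 is standard; see Drivas and Eyink (2019). Gess, Heydecker and Wu (2023) relate approximation in the $L^2H^{-1}$ action to the energy equality.

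## Appendix B. Assumptions and Proofs

We use the following classical facts (Temam, 2001, Chapter III).

- **(F1)** If $\int_0^t(\|\xi\|_A^2+\|\partial_t\xi\|_{A^{-1}}^2)<\infty$, then $\xi\in C([0,t];H^0)$. Moreover, $\|\xi\|^2$ is absolutely continuous, with derivative $2\langle\partial_t\xi,\xi\rangle$.
- **(F2)** Leray–Hopf solutions exist for $\nu>0$. In the energy setting the solution is unique, and $\|u\|_{\mathcal X}$ is bounded in terms of $\nu$, $\|u_0\|$ and $\|f\|_{L^2H^{-1}}$.
- **(F3)** Let $d=3$, $\nu>0$, $u_0\in H^1$ and $f\in L^2H^0$. There is a maximal strong solution in $C([0,T_*);H^1)\cap L^2_{\rm loc}([0,T_*);H^2)$. Every Leray–Hopf solution agrees with it before $T_*$. If $T_*<\infty$, its $H^1$ norm is unbounded on $[0,T_*)$.

**Lemma B.1 (Convection term).** *Both (V) and (R) satisfy (3.1).*

*Proof.* Hölder's inequality, Sobolev embedding and interpolation give a constant $c_d$ with
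$$|b(\xi,\varphi)|\le\|\nabla\varphi\|_{L^d}\|\xi\|_{L^{2d/(d-1)}}^2\le c_d|\varphi|_{d/2}\|\xi\|\,|\xi|_1\le\frac\nu4|\xi|_1^2+\frac{c_d^2}\nu|\varphi|_{d/2}^2\|\xi\|^2.$$
This proves the claim for (V). For (R), choose $c_{d,s}$ with $\|\nabla\varphi\|_{L^\infty}\le c_{d,s}|\varphi|_s$, and use $c_{d,s}|\varphi|_s\le\alpha/4+c_{d,s}^2|\varphi|_s^2/\alpha$. ∎

In both cases $a_k/z_k$ is bounded, so test fields also satisfy $\int_0^T\|\varphi\|_A^2<\infty$. Let $Q_\varphi^t$ denote (3.4) with the integral stopped at $t$, and define
$$q_\varphi^t(\xi)=\|\xi(0)\|^2+\int_0^tw_\varphi\Big[\langle\partial_t\xi,\xi\rangle+\nu|\xi|_1^2+b(\xi,\varphi)-\tfrac12\|\xi\|_A^2\Big].$$
We omit the superscript when $t=T$.

**Lemma B.2 (Convex quadratic functionals).** *For $v,\xi\in\mathcal X$ and any test field $\varphi$,*
$$Q_\varphi^t(v+\xi)=Q_\varphi^t(v)+DQ_\varphi^t(v)\xi+q_\varphi^t(\xi). \tag{B.1}$$
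*For every $\xi$ as in (F1),*
$$q_\varphi^t(\xi)\ge\tfrac12\|\xi(0)\|^2+\tfrac12w_\varphi(t)\|\xi(t)\|^2+\tfrac14\int_0^tw_\varphi\|\xi\|_A^2. \tag{B.2}$$

*Proof.* Since $\langle B(v),v\rangle=0$, integration by parts gives $\langle B(v),v-\varphi\rangle=b(v,\varphi)$. Hence $Q_\varphi^t$ is a polynomial of degree two in $v$, with quadratic part $q_\varphi^t$. This is (B.1).

Next, integrate by parts in time, using $w_\varphi'=-(2\alpha+\|\varphi\|_Z^2)w_\varphi$:
$$q_\varphi^t(\xi)=\tfrac12\|\xi(0)\|^2+\tfrac12w_\varphi(t)\|\xi(t)\|^2+\int_0^tw_\varphi\Big[\tfrac12\|\xi\|_A^2+\tfrac12\|\varphi\|_Z^2\|\xi\|^2+b(\xi,\varphi)\Big]. \tag{B.3}$$
Inequality (3.1) now gives (B.2). ∎

**Lemma B.3 (Exact maximization over test fields).** *For $v\in\mathcal X$, equation (3.2) has a unique nonnegative absolutely continuous solution, and*
$$y(t)\le\frac12\int_t^T\|R(v)\|_{A^{-1}}^2.$$
*The field $\varphi[v]$ is a test field. For every test field $\varphi$ and every $t\in[0,T]$,*
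$$\mathcal E(v)=Q_\varphi^t(v)+w_\varphi(t)y(t)+\int_0^tw_\varphi\Big[\tfrac12\|\varphi-\varphi[v]\|_A^2+y\|\varphi-\varphi[v]\|_Z^2\Big]. \tag{B.4}$$
*In particular, $Q_\varphi^t(v)\le\mathcal E(v)=Q_{\varphi[v]}(v)$.*

*Proof.* Write $R=R(v)$. In both settings, $\|R\|_{A^{-1}}^2$ and $\|\zeta\|_Z^2$ are integrable in time. In the energy setting this follows because $Z$ is a multiple of $A$ and $\mathcal X\subset L^4L^4$.

Let $h(t,y)$ be the right-hand side of the differential equation (3.2). For $y\ge0$,
$$0\le\frac{\partial}{\partial y}\frac{a_kz_ky}{a_k+2z_ky}\le z_k.$$
So $h$ is Lipschitz in $y$, with the integrable constant $2\alpha+\|\zeta\|_Z^2$. Extend it by $h(t,y)=h(t,0)\ge0$ for $y<0$. The extended terminal-value problem has a unique solution on $[0,T]$. This solution is nonincreasing wherever it is negative, and it vanishes at $T$. It is therefore nonnegative.

The upper bound follows from $gy\ge0$, and an integrating factor gives the second expression in (3.3). Also $\|\varphi[v]\|_Z\le\|\zeta\|_Z$, so $\varphi[v]$ is a test field.

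At a fixed time, put
$$G(\varphi)=\langle R,v-\varphi\rangle-\tfrac12\|v-\varphi\|_A^2=\tfrac12\|R\|_{A^{-1}}^2-\tfrac12\|\varphi-\zeta\|_A^2.$$
In each Fourier mode, completing the square gives
$$\frac{a_k}2|\hat\varphi_k-\hat\zeta_k|^2+yz_k|\hat\varphi_k|^2=\frac{a_kz_ky}{a_k+2z_ky}|\hat\zeta_k|^2+\Big(\frac{a_k}2+yz_k\Big)\Big|\hat\varphi_k-\frac{a_k\hat\zeta_k}{a_k+2z_ky}\Big|^2.$$
Summing over $k$ and using (3.2), we obtain
$$-y'+\big(2\alpha+\|\varphi\|_Z^2\big)y=G(\varphi)+\tfrac12\|\varphi-\varphi[v]\|_A^2+y\|\varphi-\varphi[v]\|_Z^2. \tag{B.5}$$
After multiplication by $w_\varphi$, the left side is $-(w_\varphi y)'$. Integrating over $[0,t]$ and adding $\|v(0)-u_0\|^2$ gives (B.4). ∎

### B.1 Proof of Theorem 3.1

(a) Let $\varphi=\varphi[v]$ and $\tilde v=v+\xi$. Tildes mark quantities associated with $\tilde v$. Apply (B.4) to $\tilde v$, with the test field $\varphi$ and $t=T$. Together with (B.1) and $Q_\varphi(v)=\mathcal E(v)$, this gives
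$$\mathcal E(v+\xi)-\mathcal E(v)-DQ_\varphi(v)\xi=q_\varphi(\xi)+\int_0^Tw_\varphi\Big[\tfrac12\|\varphi-\tilde\varphi\|_A^2+\tilde y\|\varphi-\tilde\varphi\|_Z^2\Big]. \tag{B.6}$$
By (B.2), the right side is positive for $\xi\ne0$. Thus $\mathcal E$ has a strictly supporting affine function at every point, and it is strictly convex.

For differentiability, replace $\xi$ by $\varepsilon\xi$. In the smooth setting, $\tilde R-R$ and $\tilde\zeta-\zeta$ are $O(\varepsilon)$ in every $L^2H^m$. Gronwall's lemma applied to (3.2) gives $\sup_t|\tilde y-y|=O(\varepsilon)$. The $y$-derivative of $a_k/(a_k+2z_ky)$ is bounded in absolute value by $2z_k/a_k$, which grows polynomially. Hence $\tilde\varphi-\varphi=O(\varepsilon)$ in every $L^2H^m$.

In the energy setting $z_k/a_k$ is constant, and the same argument gives $\tilde\varphi-\varphi=O(\varepsilon)$ in $L^2H^1$. In both settings the right side of (B.6) is $O(\varepsilon^2)$, which proves the derivative formula.

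(b) This follows from (3.3), since $g$ is nonnegative and integrable.

(c) We first check that (F1) applies to $e=v-u$ on $[0,t]$. Under (V),
$$u\in L^\infty H^0\cap L^2H^{d/2}\subset L^4H^{d/4}\subset L^4L^4,$$
so $B(u)\in L^2H^{-1}$. Under (R), $\|B(u)\|\le\|u\|\,\|\nabla u\|_{L^\infty}$ is square integrable in time. In either case, (2.1) gives $\int_0^t\|\partial_tu\|_{A^{-1}}^2<\infty$.

Take $\varphi=u$ on $[0,t]$ and $\varphi=0$ afterward. Since $R(u)=0$ and $\langle B(v)-B(u),e\rangle=b(e,u)$, we have $Q_\varphi^t(v)=q_\varphi^t(e)$. Now (B.2) and Lemma B.3 give (3.6). ∎

### B.2 Proof of Theorem 3.2

Here $Z=\beta A$ with $\beta=2c_2^2/\nu^2$. Equations (3.2) and (3.5) become
$$-y'=\tfrac12\|R\|_{A^{-1}}^2-\frac{\beta y}{1+2\beta y}\|\zeta\|_A^2,\qquad\varphi=\frac{\zeta}{1+2\beta y}. \tag{B.7}$$
Implicit constants below depend only on the quantities listed in the theorem. By (F1) and Ladyzhenskaya's inequality,
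$$\sup_t\|\xi(t)\|\le\|\xi\|_{\mathcal X},\qquad\|\xi\|_{L^4L^4}^2\lesssim\|\xi\|_{\mathcal X}\|\xi\|_{L^2H^1}.$$
For $v$ and $\tilde v=v+\xi$ in the ball of radius $M$, it follows that
$$\|B(\tilde v)-B(v)\|_{L^2H^{-1}}\lesssim\|\xi\|_{\mathcal X}^{1/2}\|\xi\|_{L^2H^1}^{1/2}. \tag{B.8}$$
On this ball, $R$ is bounded in $L^2H^{-1}$, the fields $\zeta$ and $\varphi$ are bounded in $L^2H^1$, and $y$ is bounded. In particular, $w_\varphi\gtrsim1$.

*Upper bound in (3.7).* By (B.8),
$$\|\tilde R-R\|_{L^2H^{-1}}+\|\tilde\zeta-\zeta\|_{L^2H^1}\lesssim\|\xi\|_{\mathcal X}.$$
Gronwall's lemma in (B.7) gives $\sup_t|\tilde y-y|\lesssim\|\xi\|_{\mathcal X}$. Therefore $\|\tilde\varphi-\varphi\|_{L^2H^1}\lesssim\|\xi\|_{\mathcal X}$. By (B.3) and (3.1), also $q_\varphi(\xi)\lesssim\|\xi\|_{\mathcal X}^2$. Inserting these bounds in (B.6) proves the upper bound.

*Lower bound in (3.7).* Put
$$N=\|\xi(0)\|+\|\xi\|_{L^2H^1}+\|\tilde\varphi-\varphi\|_{L^2H^1}.$$
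By (B.2), the right side of (B.6) is $\gtrsim N^2$. It remains to control $\partial_t\xi$ by $N$.

The second identity in (B.7) can be written as
$$R=A(v-\varphi)-2\beta yA\varphi. \tag{B.9}$$
Substitute this in (B.5), with $\varphi=\varphi[v]$:
$$-y'=\tfrac12\|v-\varphi\|_A^2-\beta y\Big(\|\varphi\|_A^2+2\langle A\varphi,v-\varphi\rangle\Big).$$
This equation is linear in $y$ and contains no time derivative of $v$. Its coefficients, as elements of $L^1(0,T)$, are bounded and Lipschitz on bounded sets of pairs $(v,\varphi)\in(L^2H^1)^2$. Gronwall's lemma gives $\sup_t|\tilde y-y|\lesssim N$. Then (B.9) gives $\|\tilde R-R\|_{L^2H^{-1}}\lesssim N$.

Finally,
$$\partial_t\xi=\tilde R-R+\nu\Delta\xi-\big(B(\tilde v)-B(v)\big).$$
With (B.8), this yields $\|\xi\|_{\mathcal X}\lesssim N+N^{1/2}\|\xi\|_{\mathcal X}^{1/2}$, and hence $\|\xi\|_{\mathcal X}\lesssim N$. This proves (3.7).

By (F2) and Theorem 3.1(b), $\mathcal E(u)=0$ and $D\mathcal E(u)=0$. Applying (3.7) at $u$, on a ball large enough to contain $u$, gives (3.8).

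*Part (b).* By (3.8) and convexity along rays from $u$, we have $\mathcal E(v)\gtrsim\|v-u\|_{\mathcal X}$ whenever $\|v-u\|_{\mathcal X}\ge1$. So $\mathcal E$ is continuous, coercive and strictly convex. It therefore has a unique minimizer on $\mathcal S$.

Let $\Pi u$ be the point of $\mathcal S$ nearest to $u$. The set $\{\mathcal E\le\mathcal E(v^0)\}$ and the point $\Pi u$ lie in a ball whose radius $M_1$ depends only on the listed quantities. Take $\mu,L$ for the ball of radius $M_1+1$. Then
$$\tfrac\mu2\|v_{\mathcal S}-u\|_{\mathcal X}^2\le\mathcal E(v_{\mathcal S})\le\mathcal E(\Pi u)\le\tfrac L2\|\Pi u-u\|_{\mathcal X}^2,$$
which is quasi-optimality.

Let $K$ bound $\mathcal E$ on the larger ball. Convexity and $\mathcal E\ge0$ give $\|D\mathcal E\|\le K$ on the smaller ball. Set $\tau_0=\min(1/L,1/K)$, and let $p^j$ be the gradient on $\mathcal S$ at $v^j$.

If $\mathcal E(v^j)\le\mathcal E(v^0)$, then $v^{j+1}=v^j-\tau p^j$ lies in the larger ball. The two sides of (3.7) give
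$$\mathcal E(v^{j+1})\le\mathcal E(v^j)-\frac\tau2\|p^j\|_{\mathcal X}^2,\qquad\mathcal E(v^j)-\mathcal E(v_{\mathcal S})\le\frac1{2\mu}\|p^j\|_{\mathcal X}^2.$$
By induction, all iterates stay in the sublevel set, and $\mathcal E(v^j)-\mathcal E(v_{\mathcal S})$ contracts by the factor $1-\tau\mu$. By (3.7), this difference is at least $\frac\mu2\|v^j-v_{\mathcal S}\|_{\mathcal X}^2$.

*Part (c).* Inequality (3.7) shows that $\mathcal E$ is Fréchet differentiable. At a stationary $\theta$, the chain rule shows that $D\mathcal E(v_\theta)$ vanishes on $\mathcal T_\theta$. By convexity, $v_\theta$ minimizes $\mathcal E$ on $v_\theta+\mathcal T_\theta=\mathcal T_\theta$. Apply (b) with $v^0=0$. ∎

### B.3 Proof of Theorem 3.3

Let $K_n$ be the tensor-product Jackson kernel, whose one-dimensional factor is the normalized square of the Fejér kernel of degree $\lfloor n/2\rfloor$. It is a probability density on $[-\pi,\pi]^d$. Its Fourier multipliers $m_k$ lie in $[0,1]$ and vanish for $|k|_\infty>n$. Its second moment satisfies
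$$\int|x|^2K_n(x)\,dx\le C_0n^{-2}.$$
Put $\varepsilon_n=C_0\Lambda n^{-2}$.

**Lemma B.4 (Filtered solutions have small loss).** *Let $u$ be a Leray–Hopf solution and $\bar u=K_n*u$. Then $\bar u\in\mathcal S_n$, and every test field $\varphi$ satisfies*
$$Q_\varphi(\bar u)+\tfrac12w_\varphi(T)\|(u-\bar u)(T)\|^2+\tfrac14\int_0^Tw_\varphi\Big(\|u-\bar u\|_A^2+\|\bar u-\varphi\|_A^2\Big)\le\varepsilon_n. \tag{B.10}$$

*Proof.* By (2.1), each Fourier coefficient of $u$ belongs to $H^1(0,T)$. Hence $\bar u\in\mathcal S_n$.

Let $X$ be a random vector with density $K_n$. Write $u_X$ and $f_X$ for the spatial translates by $X$, so that $\bar u=\mathbb Eu_X$. Set $\bar f=\mathbb Ef_X$, $\xi=u_X-\bar u$ and $w=w_\varphi$. Averaging the translated equations gives
$$\langle R(\bar u),\psi\rangle=\langle\bar f-f,\psi\rangle+\mathbb E\,b(\xi,\psi). \tag{B.11}$$
With $\psi=\bar u$, this is the energy balance
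$$\tfrac12\tfrac d{dt}\|\bar u\|^2+\nu|\bar u|_1^2=\langle\bar f,\bar u\rangle+\mathbb E\,b(\xi,\bar u).$$
Subtract its time integral from the average of (2.2) over the translates. For every $t$,
$$\mathbb E\Big[\tfrac12\|\xi(t)\|^2+\int_0^t\big(\nu|\xi|_1^2+b(\xi,\bar u)-\langle f_X-\bar f,\xi\rangle\big)\Big]\le\tfrac12\mathbb E\|\xi(0)\|^2.$$
Integrate this inequality against the probability measure $-w'(t)\,dt+w(T)\delta_T$. The result is
$$\mathbb E\Big[\tfrac12w(T)\|\xi(T)\|^2+\int_0^Tw\Big(\|\xi\|_A^2+\tfrac12\|\varphi\|_Z^2\|\xi\|^2+b(\xi,\bar u)-\langle f_X-\bar f,\xi\rangle\Big)\Big]\le\tfrac12\mathbb E\|\xi(0)\|^2. \tag{B.12}$$

On the other hand, (B.11) gives
$$Q_\varphi(\bar u)=\|\bar u(0)-u_0\|^2+\int_0^Tw\Big[\langle\bar f-f,\bar u-\varphi\rangle+\mathbb E\,b(\xi,\bar u)-\mathbb E\,b(\xi,\varphi)-\tfrac12\|\bar u-\varphi\|_A^2\Big].$$
Bound the term containing $b(\xi,\bar u)$ by (B.12), and the term containing $b(\xi,\varphi)$ by (3.1). The two terms in $\|\varphi\|_Z^2$ cancel. For the force terms, use
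$$\langle f_X-\bar f,\xi\rangle\le\tfrac12\|f_X-\bar f\|_{A^{-1}}^2+\tfrac12\|\xi\|_A^2,$$
$$\langle\bar f-f,\bar u-\varphi\rangle\le\|\bar f-f\|_{A^{-1}}^2+\tfrac14\|\bar u-\varphi\|_A^2.$$
Since $w\le1$, we obtain
$$\begin{aligned}
&Q_\varphi(\bar u)+\tfrac12w(T)\,\mathbb E\|\xi(T)\|^2+\tfrac14\int_0^Tw\Big(\mathbb E\|\xi\|_A^2+\|\bar u-\varphi\|_A^2\Big)\\
&\quad\le\|\bar u(0)-u_0\|^2+\mathbb E\|\xi(0)\|^2+\int_0^T\Big(\|\bar f-f\|_{A^{-1}}^2+\mathbb E\|f_X-\bar f\|_{A^{-1}}^2\Big)\\
&\quad=\mathbb E\Big[\|u_X(0)-u_0\|^2+\int_0^T\|f_X-f\|_{A^{-1}}^2\Big]\le\Lambda\,\mathbb E|X|^2\le\varepsilon_n.
\end{aligned}$$
Finally, $1-m_k^2\ge(1-m_k)^2$, so
$$\mathbb E\|\xi\|_A^2=\sum_ka_k(1-m_k^2)|\hat u_k|^2\ge\|u-\bar u\|_A^2.$$
The same holds for the $L^2$ norm. This proves (B.10). ∎

*Existence of $v_n$.* The space $\mathcal S_n$ is a Hilbert space under the norm of $H^1(0,T;H^0)$. On it, $\mathcal E$ is a supremum of continuous convex functions, so it is weakly lower semicontinuous. We show that its sublevel sets are bounded. Constants in this step may depend on $n$ and on the level.

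By Lemma B.3 with $\varphi=0$,
$$\mathcal E(v)\ge Q_0^t(v)=q_0^t(v)-2\langle v(0),u_0\rangle+\|u_0\|^2-\int_0^te^{-2\alpha r}\langle f,v\rangle\,dr.$$
With (B.2), this bounds $\sup_t\|v(t)\|$. Since $v$ is band-limited, $R(v)-\partial_tv$ is then bounded in $L^2H^0$.

If $\partial_tv\neq0$, take $\varphi=-\partial_tv/\|\partial_tv\|_{L^2H^0}$. Then $w_\varphi\ge c>0$, and $\int_0^Tw_\varphi\langle\partial_tv,v\rangle\ge-\frac12\|v(0)\|^2$. Therefore
$$\mathcal E(v)\ge Q_\varphi(v)\ge c\|\partial_tv\|_{L^2H^0}-C.$$
So sublevel sets are bounded and a minimizer exists. It is unique by strict convexity.

*Part (a).* Let $\varphi_n=\varphi[v_n]$. By Theorem 3.1(a), $DQ_{\varphi_n}(v_n)$ vanishes on $\mathcal S_n$. Hence (B.1) gives
$$Q_{\varphi_n}(\bar u)=\mathcal E(v_n)+q_{\varphi_n}(\bar u-v_n)\ge0.$$
Insert this in (B.10) and apply (B.2). The inequality $\|p+r\|^2\le2\|p\|^2+2\|r\|^2$ then gives (3.9). We also obtain
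$$\int_0^Tw_n\|\bar u-\varphi_n\|_A^2\le4\varepsilon_n,\qquad\int_0^Tw_n\|u-\varphi_n\|_A^2\le8\varepsilon_n. \tag{B.13}$$

*Part (b).* We may assume $\Lambda>0$. Fix a Leray–Hopf solution $u$. By (F3), it is the strong solution before $T_*$, and there
$$\tfrac12\tfrac d{dt}|u|_1^2+\nu|u|_2^2=-\sum_jb(\partial_ju,u)-\langle f,\Delta u\rangle.$$
For any $\psi\in H^1$, the three-dimensional Ladyzhenskaya inequality gives
$$\sum_j|b(\partial_ju,\psi)|\le C|\psi|_1|u|_1^{1/2}|u|_2^{3/2}\le\tfrac\nu2|u|_2^2+C\nu^{-3}|\psi|_1^4|u|_1^2.$$

Let $\varphi$ be a test field. At times when $|u-\varphi|_1\le|u|_1$, split the second argument of $b$ as $u=\varphi+\psi$, and apply (3.1) to the part $\varphi$. At other times take $\psi=u$. In both cases $|\psi|_1^4\le|u-\varphi|_1^2|u|_1^2$. Using also $|\langle f,\Delta u\rangle|\le\frac\nu4|u|_2^2+\nu^{-1}\|f\|^2$, we find
$$\tfrac d{dt}|u|_1^2\le\|\varphi\|_Z^2|u|_1^2+C\nu^{-3}|u-\varphi|_1^2|u|_1^4+2\nu^{-1}\|f\|^2. \tag{B.14}$$

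Take $\varphi=\varphi_n$ and put $F=w_n|u|_1^2$. Under (V), $\Lambda=|u_0|_1^2+\nu^{-1}\int_0^T\|f\|^2$. For $r\le t$ with $r<T_*$, it follows that
$$F(r)\le2\Lambda+\int_0^r\kappa F^2,\qquad\kappa=C\nu^{-3}w_n^{-1}|u-\varphi_n|_1^2.$$
By (B.13) and the monotonicity of $w_n$,
$$\int_0^t\kappa\le\frac{8CC_0\Lambda}{\nu^4n^2w_n(t)^2}.$$
Choose $C_1^2=32CC_0$. Then (3.10) makes this integral at most $1/(4\Lambda)$. Comparison with the corresponding Riccati equation gives
$$F(r)\le\frac{2\Lambda}{1-2\Lambda\int_0^r\kappa}\le4\Lambda.$$
Thus $|u(r)|_1^2\le4\Lambda/w_n(t)$ for all such $r$. By (F3), $T_*>t$.

*Part (c).* Fix $t\le T$ with $t<T_*$. Let $P$ project onto the modes $|k|_\infty\le2n$, and write
$$\varphi_n-u=P(\varphi_n-\bar u)+(I-P)\varphi_n+(\bar u-u).$$
We estimate the three terms in turn.

- On the range of $P$ we have $z_k/a_k\le Cn/\nu^2$. By (B.13), $\int_0^Tw_n\|P(\varphi_n-\bar u)\|_Z^2=O(1/n)$.
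- Outside that range, $v_n=0$ and $R(v_n)=-f$. Hence $\|(I-P)\varphi_n\|_Z\le\|A^{-1}(I-P)f\|_Z$, which tends to zero in $L^2(0,T)$.
- Since $u\in L^2(0,t;H^2)$, we have $\int_0^t\|\bar u-u\|_Z^2\to0$.

Therefore $\int_0^tw_n\|\varphi_n-u\|_Z^2\to0$. By Cauchy–Schwarz,
$$w_n'=-\|u\|_Z^2w_n+r_n\qquad\text{with}\qquad\|r_n\|_{L^1(0,t)}\to0.$$
Since $w_n(0)=1$, this gives $\sup_{[0,t]}|w_n-w_u|\le\|r_n\|_{L^1(0,t)}\to0$. This proves the uniform convergence when $T_*>T$.

If $T_*\le T$, apply (B.14) with $\varphi=u$ on intervals ending before $T_*$. Gronwall's lemma and (F3) force $\int_0^{T_*}\|u\|_Z^2=\infty$. So $w_u(t)\to0$ as $t\uparrow T_*$. Each $w_n$ is nonnegative and nonincreasing, so the uniform convergence extends to $[0,T]$.

Finally, (3.10) holds for all large $n$ at each fixed $t\le T$ with $t<T_*$, because $w_u(t)>0$. By (b), it never holds at $t\ge T_*$. This proves the last assertion. ∎

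### B.4 Proof of Proposition 2.1

We work in two dimensions. For $d=3$, take the same fields, independent of $x_3$ and with zero third component.

Let $V=\nabla^\perp\psi$, where $\psi\ne0$ is smooth, radial and compactly supported in the unit disc. Then $V\cdot\nabla V$ is a gradient, so $B(V)=0$. Let $U(x_2)$ be smooth, periodic, of mean zero, and equal to $1$ on $[-1,1]$. The field
$$W(s,x)=U(x_2)e_1+V(x-se_1)$$
is periodic in $s$ and satisfies $\partial_sW+B(W)=0$. Moreover, $c:=\|\partial_sW\|_Y^2=\|\partial_1V\|_Y^2$ is positive and independent of $s$.

Let $I\subset(0,T)$ be an open interval, let $\chi\in C_c^\infty(I;[0,1])$, and set $\xi(t)=\lambda\chi(t)W(\lambda t)$. For bounded $\theta\in\mathbb R$,
$$R(\theta\xi)=\lambda^2\theta\chi(1-\theta\chi)\,\partial_sW(\lambda t)+O(\lambda)$$
in every spatial Sobolev norm, uniformly in time. Write $J_\rho$ for the loss in the proposition. As $\lambda\to\infty$,
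$$\lambda^{-4}J_\rho(\theta\xi)\longrightarrow c\int_I\rho\,\theta^2\chi^2(1-\theta\chi)^2\,dt.$$
As $\chi$ approaches the indicator of $I$, the right side approaches $c\,\theta^2(1-\theta)^2\int_I\rho$. We can therefore choose first $\chi$ and then $\lambda$ so that
$$J_\rho(\xi)<\min\big\{J_\rho(\tfrac12\xi),\,J_\rho(\tfrac32\xi)\big\}.$$

The nonconstant polynomial $\theta\mapsto J_\rho(\theta\xi)$ then has a strict local minimizer in $(\frac12,\frac32)$. It has another at $0$, where it attains its minimum value zero.

Repeat the construction on $m$ disjoint intervals to obtain $\xi_1,\dots,\xi_m$. Since $R(0)=0$,
$$J_\rho\Big(\sum_i\theta_i\xi_i\Big)=\sum_iJ_\rho(\theta_i\xi_i).$$
This function has at least $2^m$ strict local minimizers.

Finally, take $\rho=\frac12$ and $Y=A^{-1}$. Then $J(\frac12\xi)>\max\{J(0),J(\xi)\}$. This strict inequality persists when $\xi$ is replaced by a sufficiently accurate space-time Fourier truncation, which proves the remark after the proposition. ∎
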